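# A Ladder No Learner Can Climb: Augmentation Overlap Does Not Break the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

Augmentation overlap theory explains contrastive learning through two properties of the data: augmented views preserve the label, and they connect the samples within each class. With unlimited data, these properties yield class-separated representations. We ask whether they also permit learning from a feasible number of samples, and prove that they do not. We construct tasks on $d$ patches, each of polylogarithmic size, for which both properties hold across an arbitrarily wide constant range of masking ratios. The intra-class spectral gap is within a constant factor of the largest possible value. Nevertheless, no algorithm does noticeably better than random guessing from $\exp(d/\mathrm{polylog}\,d)$ samples, even if all are labeled. The exponent is optimal up to logarithmic factors. We prove a bound of the same form for Gaussian noise augmentation, with classes that are as well connected as a standard Gaussian at every noise level. Consequently, no metric computed from such a sample can reliably tell proper overlap from over-overlap, and a Poincaré inequality does not make a Gaussian-smoothed distribution learnable.

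## 1 Introduction

Contrastive learning trains an encoder to match augmented views of the same input and to separate views of different inputs (Chen et al., 2020). It uses no labels, yet its representations separate classes.

Wang et al. (2022) explain this by *augmentation overlap*. Two inputs from one class can produce the same view, so aligning positive pairs also aligns those inputs. If such links connect each class and never cross between classes, every class collapses to a cluster. HaoChen et al. (2021) reach a similar conclusion through the spectrum of the population augmentation graph. These explanations are attractive because their main hypotheses concern only the data and the augmentation.

Their weak point is the sample size. Wang et al. note that connecting a training set suffers from a curse of dimensionality, and Saunshi et al. (2022) argue that views of distinct inputs hardly overlap in practice. One can still hope that overlap in the *population* suffices. Connectivity is a strong restriction on a distribution, and a label that survives heavy augmentation is a very stable function. Together they might force enough regularity for some learner to generalize. This leads to our question:

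> If views preserve labels and connect each class, can the classes be learned from far fewer than exponentially many samples?

We show that the answer is no. The key observation is that a spectral gap limits how well any one feature survives augmentation, but not how many features survive. Using a dense lattice, we build a well-connected distribution with almost exponentially many orthogonal features, all of which partly survive. We then hide the label in a random combination of them. Our contributions are as follows.

- For patch masking and cropping, we prove a lower bound of $\exp(d/\mathrm{polylog}\,d)$ samples under nearly optimal connectivity and vanishing label error. One family of tasks works across the whole range of augmentation strengths (Theorem 4.2).
- For additive Gaussian noise, we prove a bound of the same form with classes that satisfy a dimension-free Poincaré inequality (Theorem 5.1).
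- We deduce lower bounds for estimating smoothed distributions and for measuring overlap from data (Corollaries 5.2 and 5.3).

## 2 Related Work

**Overlap Theories.** Wang et al. (2022) assume connectivity and perfect or weak alignment. Zhang et al. (2025) weaken those assumptions and relate them to the graph spectrum. HaoChen et al. (2021) analyze a spectral loss, with finite-sample bounds that require an expressive encoder class of small complexity. We show that the overlap assumptions cannot replace such a requirement.

**Finite Samples and Inductive Bias.** Saunshi et al. (2022) prove that guarantees ignoring the function class are vacuous when augmentations are *disjoint*. HaoChen and Ma (2023) study what particular function classes add. Our result concerns the opposite regime, where population overlap is nearly ideal, and it applies to every algorithm. Zhai et al. (2024) bound generalization by an augmentation complexity that is exponential in the dimension for masking. They suspect that this reflects a curse of dimensionality in the absence of inductive bias. We prove such a curse under the overlap assumptions. We know of no earlier lower bound of this strength under them.

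**Learning under Isoperimetry.** Mixtures of Poincaré distributions with well-separated means can be clustered efficiently (Kothari et al., 2018; Li and Liu, 2022). Polynomial approximation gives subexponential learning of Lipschitz or low-complexity functions for several structured families of distributions (Bizeul and Klartag, 2025; Chandrasekaran et al., 2026). Theorem 5.1 shows that a Poincaré inequality and a noise-stable label are not enough.

**Sources of Our Techniques.** Khot and Naor (2006) used quotients by codes and lattices to remove low Fourier frequencies. The importance of the number of large eigenvalues is familiar from Arora et al. (2010). We borrow pairwise shared pads from Chaum (1988), frequency doubling from phase estimation (Kitaev, 1995), and the mixture method from nonparametric testing (Ingster and Suslina, 2003). The main new step is to realize a lattice quotient as a data distribution that can be read through ordinary augmentations without losing its spectral gap.

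## 3 What Previous Guarantees Leave Open

A *task* is a distribution of pairs $(X,y)$ with $y$ uniform on $\{\pm1\}$. An augmentation turns $X$ into a random view $V$. A positive pair $(V,V^+)$ consists of two conditionally independent views of $X$. Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences.

**Augmentations.** In *masking*, $X\in\Sigma^d$ consists of $d$ patches from a finite alphabet, and $V=(S,X_S)$ for an independent random set $S\subseteq[d]$. Independent masking at *keep rate* $p$ includes each patch with probability $p$. Cropping takes $S$ to be a random rectangle. In *Gaussian augmentation* of strength $r$, we have $X\in\mathbb R^d$ and $V=X+rZ$ with $Z\sim N(0,I)$.

**Spectral Gap.** For jointly distributed $A$ and $B$, define
$$
\operatorname{gap}(A,B)=\inf_{\phi}\frac{\mathbb E\operatorname{Var}(\phi(A)\mid B)}{\operatorname{Var}\phi(A)} .
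$$
This is one minus the squared maximal correlation, so it is symmetric in $A$ and $B$. Since
$$
\tfrac12\mathbb E\,(f(V)-f(V^+))^2=\mathbb E\operatorname{Var}(f(V)\mid X),
$$
$\operatorname{gap}(X,V)$ is the spectral gap of the population augmentation graph.

### 3.1 The Overlap Assumptions and Their Reach

We use quantitative population versions of the two assumptions of Wang et al. (2022).

**Assumption 3.1 ($\alpha$-Consistency).** Some classifier predicts $y$ from one view with error at most $\alpha$.

**Assumption 3.2 ($\gamma$-Connectivity).** Conditionally on each class, $\operatorname{gap}(X,V)\ge\gamma$.

At the population level, these assumptions make alignment sufficient. The following is a simple two-class version of the argument of HaoChen et al. (2021).

**Proposition 3.3 (Population Guarantee).** *Suppose both assumptions hold with $\alpha\le\gamma/10$. Then there is a feature $f$ with $\mathbb Ef(V)=0$, $\mathbb Ef(V)^2=1$ and $\frac12\mathbb E(f(V)-f(V^+))^2\le5\alpha$. For every such feature, one of $\pm\operatorname{sign}f(V)$ predicts $y$ with error at most $10\alpha/\gamma$.*

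Proofs for this section and the next are in Appendix A.

The assumptions also defeat the two usual ways of proving an exponential lower bound. The first assigns random labels to the words of an error-correcting code. A view then identifies its codeword, so the intra-class gap is nearly zero.

The second perturbs a product distribution by a random function of high degree. Under independent masking, a component involving $k$ patches has eigenvalue $p^k$. For fixed $p<1$, the components with eigenvalue at least $1/\mathrm{poly}(d)$ span only $(d|\Sigma|)^{O(\log d)}$ dimensions. This leaves too little room for an exponential bound.

## 4 A Lower Bound for Augmentation Overlap Theory

### 4.1 The Gap Between Population Guarantees and Finite Samples

We prove a strong form of hardness, in which the data cannot even be distinguished from data with random labels.

**Definition 4.1 (Hidden Family).** A family of tasks is *$N$-hidden* if there are a distribution on the family and a *null task*, in which $y$ is independent of $X$, with the following property. The law of $N$ labeled samples from a random member is within total variation distance $1/N$ of the law of $N$ labeled samples from the null task.

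For such a family, every algorithm using fewer than $N$ samples has expected test error at least $1/2-1/N$ on some member. To see this, count the test point as one of the $N$ samples and note that the error under the null task is $1/2$. The learner can generate views itself, so this covers every pretraining method followed by any downstream classifier.

**Theorem 4.2 (Overlap Does Not Imply Learnability).** *Let $d$ be sufficiently large and $(\log d)^{-1/2}\le\varepsilon\le1/2$. Let $\mathcal R$ be any list of at most $d^5$ subsets of $[d]$, each of size at least $\varepsilon d$. There is a family of tasks on $\Sigma^d$, with $\log|\Sigma|\le C\varepsilon^{-1}\log^2d$, such that:*

1. *For every distribution of the mask $S$, every member is $\gamma$-connected with*
$$
\gamma=(1-\varepsilon)\min_{t,t'\in[d]}\Pr(t\notin S,\ t'\notin S).
$$
2. *Every member is $(1/d)$-consistent for independent masking at every keep rate $p\ge\varepsilon$, and for every mask distribution supported on $\mathcal R$.*
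3. *The family is $N$-hidden for some*
$$
N\ge\exp\!\Big(c_\varepsilon\frac{d}{\log^2d}\Big),\qquad c_\varepsilon=\varepsilon^{C/\varepsilon},
$$
*and its null task also satisfies part 1.*

Several features of the theorem deserve comment.

1) **Connectivity is nearly optimal.** For independent masking, $\gamma=(1-\varepsilon)(1-p)^2$. Any class with a nonconstant patch has gap at most $1-p$, as a function of that patch shows.

2) **Tuning the strength does not help.** The same tasks satisfy both assumptions for all $p\in[\varepsilon,1-\varepsilon]$. The list $\mathcal R$ can contain every rectangular crop of relative area at least $\varepsilon$.

3) **Vanishing intra-class correlation does not help.** Take $p=\varepsilon=(\log d)^{-1/2}$. Then $\gamma\to1$ and $\alpha\to0$, while $N=\exp(d^{1-o(1)})$.

4) **The exponent is nearly tight.** A lookup table learns any task on $\Sigma^d$ to within $O(1/d)$ of its Bayes error from $d^2|\Sigma|^d$ labeled samples. For fixed $\varepsilon$, the worst-case sample complexity is therefore $\exp(\widetilde\Theta(d))$.

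### 4.2 Hiding the Label in a Dense Lattice

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. We use a theorem of Gallager (1963). There is an absolute $\delta\in(0,1)$ such that, for every large multiple $m$ of $6$, some matrix $H\in\{0,1\}^{(m/2)\times m}$ has the following properties. It has three ones per column and six per row, and every nonzero vector in its kernel over $\mathbb F_2$ has weight at least $\delta m$. Fix such an $H$, and write $j\sim k$ when $H_{jk}=1$.

The integer kernel of $H$ has no short vectors, but exponentially many that are nearly shortest.

**Lemma 4.3 (Dense Lattice).** *Every nonzero $a\in\mathbb Z^m$ with $Ha=0$ satisfies $|a|^2\ge\delta m$. There is a set $\mathcal A$ of $2^{m-1}$ such vectors, no two opposite, with $|a|_\infty\le24$.*

Our features will be the characters $e^{ia\cdot u}$, $a\in\mathcal A$, of a latent point $u\in\mathbb T^m$. The next lemma hides a label in any large set of characters that can be weakly estimated.

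**Lemma 4.4 (Planting a Label).** *Let $\mathcal A\subset\mathbb Z^m\setminus\{0\}$ have $D\ge10^4$ elements, no two opposite. Suppose a fixed randomized rule turns $u$ into a "reading" $(\hat\chi_a)_{a\in\mathcal A}$ such that, for uniform $u$ and all $a\in\mathcal A$,*
$$
\mathbb E|\hat\chi_a|^2\le B,\qquad \mathbb E\big|\mathbb E[\hat\chi_a\mid u]-e^{ia\cdot u}\big|^2\le10^{-3}. \tag{1}
$$
*Then there is a random function $G:\mathbb T^m\to[-1,1]$, with $\int G=0$, having the following properties for all $0<\eta\le1/2$ and $L\ge1$. Let a sample of class $y$ consist of $L$ independent points with density $1+\eta yG$ relative to the uniform distribution.*

*(a) For every realization of $G$, one reading of each point determines $y$ with error at most $\exp(-2\cdot10^{-6}L\eta^4/B^2)$.*

*(b) Averaged over $G$, the law of $N$ labeled samples is within total variation distance $\sqrt{NL}\,D^{-1/4}$ of its law when $G=0$.*

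It remains to encode $u$ in patches. To estimate $e^{ia\cdot u}$, a view needs each $u_k$ to accuracy about $m^{-1/2}$. But a view that revealed $u_k$ so accurately would destroy the spectral gap. We therefore reveal $u$ only up to an unknown shift $H^\top g$, which the characters in $\mathcal A$ do not notice.

**The Encoding.** Fix integers $b,q$ and a number $\beta>0$. Let $\mathbb T_q\subset\mathbb T$ be the subgroup of order $q$, and let $[\,\cdot\,]$ denote rounding to $\mathbb T_q$. A *block* has $m$ groups of $b$ patches. For each row $j$ of $H$, let $P_j$ be the set of $6b$ patches in the groups $k$ with $j\sim k$. Draw the following *local variables* independently:

- a noise $n_t\sim N(0,\beta b/m)$ for each patch $t$;
- a uniform offset $g_{j,t}\in\mathbb T_q$ for each $j$ and $t\in P_j$;
- a uniform pad $z_{j,\{t,t'\}}\in\mathbb T_q$ for each $j$ and each pair of distinct patches in $P_j$.

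Patch $t$ of group $k$ stores
$$
[u_k+n_t]+\sum_{j\sim k}g_{j,t}\qquad\text{and}\qquad\big(g_{j,t}+z_{j,\{t,t'\}}\big)_{j\sim k,\ t'\in P_j\setminus\{t\}} . \tag{2}
$$
Thus a patch holds at most $18b$ elements of $\mathbb T_q$, and each local variable affects at most two patches.

**Proposition 4.5 (What a Block Reveals).** *Suppose $q^2\ge6m$, and let $W$ be a block encoding $u$.*

*(a) If $u$ is uniform, then $\operatorname{gap}(u,W)\ge1-e^{-\beta\delta}$.*

*(b) From any set of patches that meets every group, one can compute $[u_k+n_t]+(H^\top g)_k$ for each patch $t$ in the set, where $k$ is its group. The unknown vector $g\in\mathbb T_q^{m/2}$ is the same for all these patches.*

Part (a) and the locality of the variables give connectivity. Part (b) gives the readings needed for consistency. Each input in Theorem 4.2 consists of $L$ blocks whose latent points follow Lemma 4.4.

### 4.3 Rethinking the Role of Connectivity

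At keep rate $p$, a view contains about $pb$ noisy copies of each shifted coordinate. Its error in the phase $a\cdot u$ therefore has variance of order $\beta/p$, for every $a\in\mathcal A$. The features fade gradually as masking becomes heavier. None survives well enough to disconnect a class, and each survives well enough to carry some of the label.

Proposition 3.3 applies to these tasks, so population alignment would recover the classes. The obstacle is statistical. The label is one of exponentially many candidate combinations of features, and a spectral gap places no useful bound on their number. A sample-efficient guarantee needs a further assumption, such as a restriction on the class of good encoders.

This is compatible with Wang et al. (2022), who assume that the graph on the *training set* is connected. Our theorem rules out replacing that assumption by population connectivity alone.

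## 5 Augmentation Strength and the Measurement of Overlap

### 5.1 Additive Noise

Wang et al. (2022) study augmentation strength through isotropic perturbations. The exact arithmetic in (2) does not survive such noise, and one might expect smoothing to restore learnability. It does not.

Say that $X$ is *Poincaré* if $\operatorname{Var}\phi(X)\le\mathbb E|\nabla\phi(X)|^2$ for all smooth $\phi$. The standard Gaussian is an example.

**Theorem 5.1 (Lower Bound for Gaussian Augmentation).** *There is an absolute constant $r_0>0$ such that, for all large $d$, some family of tasks on $\mathbb R^d$ has the following properties.*

1. *Every class is Poincaré. At every strength $r>0$, every member is $\frac{r^2}{1+r^2}$-connected.*
2. *At every strength $r\le r_0$, every member is $(1/d)$-consistent.*
3. *The family is $N$-hidden for some $N\ge\exp(cd/\log^{11}d)$, and its null task also satisfies part 1.*

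The value $r^2/(1+r^2)$ is exactly the gap of a standard Gaussian class. The proof, in Appendix B, replaces the offsets by the phases of random complex vectors. A noisy view recovers each vector only up to its phase, which again reveals $u$ only up to a shift $H^\top g$.

The theorem also has a consequence outside contrastive learning.

**Corollary 5.2 (Smoothed Poincaré Laws Are Hard to Learn).** *Suppose an estimator, given samples of any Poincaré vector $X\in\mathbb R^d$, learns the law of $X+r_0Z$ to total variation error $1/5$ with probability at least $0.9$. For large $d$, it needs at least $\exp(cd/\log^{11}d)$ samples.*

*Proof.* Take $N$ from Theorem 5.1, and suppose $N/3$ samples suffice. Among $N$ labeled samples, each class has that many with probability $1-o(1)$. Run the estimator on both classes, and accept if its outputs are more than $1/2$ apart. The two view laws coincide in the null task and are at least $1-2/d$ apart in every member. So we accept the null task with probability at most $0.2+o(1)$, and each member with probability at least $0.8-o(1)$. This contradicts Definition 4.1. ∎

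### 5.2 Limits of Surrogate Metrics for Overlap

Wang et al. (2022) propose measuring overlap without labels through their ACR and ARC scores. A basic task for such a metric is to distinguish proper overlap, where the augmentation graph has well-separated clusters, from over-overlap, where the whole graph is well connected.

**Corollary 5.3 (Overlap Cannot Be Tested).** *Fix an augmentation covered by part 2 of Theorem 4.2 or 5.1, with the corresponding $\gamma$ and $N$. Suppose a test using $N$ samples accepts with probability at least $0.9$ whenever the whole augmentation graph has gap at least $\gamma$. Then it accepts with probability at least $0.9-1/N$ on some distribution whose graph has gap at most $5/d$.*

*Proof.* The classes of the null task coincide, so its whole graph has gap at least $\gamma$. In each member, the standardized consistent classifier witnesses a gap of at most $5/d$, by the first calculation in Appendix A.1. Apply Definition 4.1. ∎

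The test may train any number of encoders. Such scores can be informative on real data, but they have no guarantee of this kind under the overlap assumptions alone.

## 6 Conclusion

Label consistency and intra-class connectivity identify the classes at the population level. Finding those classes can still require almost exponentially many samples, even when both properties hold robustly across augmentation strengths. An account of sample-efficient contrastive learning must therefore use more than population overlap.

Our results are asymptotic, with large constants, and our distributions are not models of natural images. In the Gaussian theorem, the gap at consistent strengths is a small constant, unlike the nearly optimal gap for masking. We do not determine whether a stronger form of connectivity, such as a log-Sobolev inequality, restores learnability in the same range of strengths.

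## Appendix A. Omitted Proofs

Integrals, inner products and norms of functions on $\mathbb T^m$ refer to the uniform probability measure.

### A.1 Proof of Proposition 3.3

Let $h$ be a $\pm1$-valued classifier with error at most $\alpha\le1/10$. Then $\frac12\mathbb E(h(V)-h(V^+))^2\le4\alpha$ and $\operatorname{Var}h(V)\ge1-4\alpha^2$. Standardizing $h$ gives a feature with alignment loss at most $5\alpha$.

For any such feature, connectivity bounds the average intra-class variance $v$ by $5\alpha/\gamma\le1/2$. The class means are $\pm\sqrt{1-v}$. By Chebyshev's inequality, the error is at most $v/(1-v)\le10\alpha/\gamma$. ∎

### A.2 Proof of Lemma 4.3

Divide $a$ by the largest power of two dividing all its entries, and reduce modulo two. The result is a nonzero vector in the kernel of $H$ over $\mathbb F_2$. Hence $a$ has at least $\delta m$ nonzero entries.

The map $a\mapsto Ha$ sends $\{0,\dots,23\}^m$ into $\{0,\dots,143\}^{m/2}$. Some fiber therefore has at least $24^m/12^m=2^m$ elements. Subtract one element from the others, and keep one vector from each opposite pair. At least $2^{m-1}$ vectors remain. ∎

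### A.3 Proof of Lemma 4.4

Let $\theta\in\mathbb C^{\mathcal A}$ have independent $N(0,1)$ real and imaginary parts. Define
$$
Q_\theta(u)=\frac1{\sqrt D}\operatorname{Re}\sum_a\theta_ae^{ia\cdot u},\qquad
G_\theta=\frac12\Big(\tanh Q_\theta-\int\tanh Q_\theta\Big),\qquad
T_\theta=\frac1{\sqrt D}\operatorname{Re}\sum_a\theta_a\hat\chi_a .
$$
For each $u$, $Q_\theta(u)$ is standard normal. Also $\int Q_\theta=0$ and $\|Q_\theta\|_2^2=|\theta|^2/(2D)$. Write $\mathbb E[T_\theta\mid u]=Q_\theta(u)+e_\theta(u)$, and let $\mathbb E_0$ denote expectation under uniform $u$. Call $\theta$ *good* if
$$
\int Q_\theta\tanh Q_\theta\ge\tfrac12,\qquad\|e_\theta\|_2\le\tfrac1{10},\qquad\mathbb E_0T_\theta^2\le10B .
$$

By (1) and Markov's inequality, each of the last two conditions fails with probability at most $0.1$. For standard normal $\zeta$, integration by parts gives
$$
\mathbb E\,\zeta\tanh\zeta=\mathbb E\operatorname{sech}^2\zeta\ge\mathbb Ee^{-\zeta^2}=1/\sqrt3 .
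$$
The function $z\tanh z$ is $2$-Lipschitz, so the integral in the first condition is $\sqrt{2/D}$-Lipschitz in $\theta$. Its variance is at most $2/D$ by the Gaussian Poincaré inequality. By Chebyshev's inequality, that condition fails with probability at most $0.04$.

Thus $\theta$ is good with probability at least $1/2$. We take $G=G_\theta$, with $\theta$ conditioned to be good.

**Part (a).** Let $P_\pm$ be the laws of $T_\theta$ when $u$ has density $1\pm\eta G_\theta$. Then
$$
\mathbb E_+T_\theta-\mathbb E_-T_\theta=2\eta\langle G_\theta,Q_\theta+e_\theta\rangle\ge\eta\big(\tfrac12-\tfrac15\big),
$$
and $\mathbb E_+T_\theta^2+\mathbb E_-T_\theta^2\le20B$. Cauchy–Schwarz with respect to $|P_+-P_-|$ gives
$$
(0.3\eta)^2\le20B\cdot2\operatorname{TV}(P_+,P_-).
$$
Some event therefore has probabilities under $P_+$ and $P_-$ that differ by at least $\Delta=\eta^2/(500B)$. Threshold its frequency among the $L$ readings. Hoeffding's inequality bounds the error by $e^{-L\Delta^2/2}$, as claimed.

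**Part (b).** Put $n=NL$. We may assume $n^2\le D$, since otherwise the claim is trivial. For independent unconditioned $\theta,\theta'$, let $Y=n\eta^2\langle G_\theta,G_{\theta'}\rangle$. For fixed $\theta'$, this is an odd, $n/\sqrt{8D}$-Lipschitz function of $\theta$. Gaussian concentration gives $\mathbb Ee^{2Y}\le e^{n^2/(4D)}$, and Jensen's inequality gives $\mathbb Ee^Y\ge1$. Hence
$$
\mathbb E(e^Y-1)^2\le e^{n^2/(4D)}-1\le n^2/D .
$$
Condition on the labels. The $\chi^2$-divergence of the mixture from the uniform law is
$$
\mathbb E\big[(1+Y/n)^n-1\ \big|\ \theta,\theta'\text{ good}\big]\le4\,\mathbb E|e^Y-1|\le4n/\sqrt D .
$$
The inequality $\operatorname{TV}\le\frac12\sqrt{\chi^2}$ finishes the proof. ∎

### A.4 Proof of Proposition 4.5

**Part (a).** Let $\bar n_k$ be the mean noise in group $k$, and put $\bar u=u+\bar n$. Then $\bar n\sim N(0,(\beta/m)I)$. The deviations $n_t-\bar n_k$ are independent of $(u,\bar n)$, so $u\to\bar u\to W$ is a Markov chain.

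For $g\in\mathbb T_q^{m/2}$, consider the substitution
$$
\bar u\mapsto\bar u+H^\top g,\qquad g_{j,t}\mapsto g_{j,t}-g_j,\qquad z_{j,\{t,t'\}}\mapsto z_{j,\{t,t'\}}+g_j .
$$
It leaves (2) unchanged and preserves the law of the offsets and pads. So for any mean-zero $\phi(W)$, the function $f(\bar u)=\mathbb E[\phi(W)\mid\bar u]$ is invariant under these shifts. Its Fourier coefficients are therefore supported on nonzero $a$ with $Ha\equiv0\pmod q$.

Every such $a$ has $|a|^2\ge\delta m$. If $Ha=0$, this is Lemma 4.3. Otherwise some entry of $Ha$ has absolute value at least $q$, which gives $|a|^2\ge q^2/6\ge m$.

Finally, $\mathbb E[\phi(W)\mid u]=\mathbb E_{\bar n}f(u+\bar n)$ is obtained by multiplying the coefficient of $f$ at $a$ by $e^{-\beta|a|^2/(2m)}$. Its variance is at most $e^{-\beta\delta}\|f\|_2^2\le e^{-\beta\delta}\operatorname{Var}\phi(W)$.

**Part (b).** For each $j$, choose an available patch $t_j\in P_j$ and set $g_j=g_{j,t_j}$. Any other available $t\in P_j$ shares a pad with $t_j$. Subtracting the two entries containing that pad gives $g_{j,t}-g_j$. Subtract these differences, for $j\sim k$, from the first entry of patch $t$. ∎

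### A.5 Proof of Theorem 4.2

**Parameters.** Set
$$
\eta=\frac\varepsilon4,\qquad\beta=\frac{\log(2/\varepsilon)}\delta,\qquad b=\Big\lceil\frac{64\log d}\varepsilon\Big\rceil,\qquad b_0=\Big\lceil\frac{\varepsilon b}2\Big\rceil,\qquad q=d^2,
$$
$$
B=e^{1152\beta/\varepsilon},\qquad L=\lceil10^6B^2\eta^{-4}\log d\rceil .
$$
Let $m$ be the largest multiple of $6$ with $Lmb\le d$. Uniformly over the allowed $\varepsilon$, the numbers $\beta,b,B,L$ are $d^{o(1)}$. Hence $m=d^{1-o(1)}$ and $m\ge\varepsilon^{C/\varepsilon}d/\log^2d$. Also $\log|\Sigma|\le18b\log q\le C\varepsilon^{-1}\log^2d$.

**Readings.** Take $\mathcal A$ from Lemma 4.3. Suppose that for each $k$ we have $b_0$ values $w_l=[u_k+n_l]$ with independent noises. Put
$$
\hat u_k=w_1+\frac1{b_0}\sum_l\operatorname{rep}(w_l-w_1),
$$
where $\operatorname{rep}$ is the representative in $(-\pi,\pi]$. Let $\tau=\beta b/(mb_0)\le2\beta/(\varepsilon m)$ and define
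$$
\hat\chi_a=e^{\tau|a|^2/2}e^{ia\cdot\hat u}.
$$
Since $|a|^2\le576m$, we have $|\hat\chi_a|^2\le B$.

All the noises have absolute value at most $1$, except with probability $\rho\le2d\,e^{-m/(2\beta b)}$. On this event, $\hat u=u+\tilde n+e$, where $\tilde n$ is the vector of averaged noises and $|e|_\infty\le\pi/q$. Unconditionally $\tilde n\sim N(0,\tau I)$, so $e^{\tau|a|^2/2}e^{ia\cdot(u+\tilde n)}$ has mean $e^{ia\cdot u}$ given $u$. Therefore
$$
\big|\mathbb E[\hat\chi_a\mid u]-e^{ia\cdot u}\big|\le\sqrt B\,(24\pi m/q+2\rho)=o(1).
$$
This verifies (1).

**The tasks.** Draw $G$ from Lemma 4.4. In class $y$, draw $\mathbf u=(u^{(1)},\dots,u^{(L)})$ independently from the density $1+\eta yG$, and encode each point as an independent block. The null task uses $G=0$. Place the $Lmb$ patches at distinct positions of $[d]$, and fill the other positions with a constant.

To choose the placement, first take it uniformly at random. For $S\in\mathcal R$, the number of patches of a given group that lie in $S$ is hypergeometric with mean at least $\varepsilon b$. By the Chernoff bound, it is below $b_0$ with probability at most $e^{-\varepsilon b/8}\le d^{-8}$. There are at most $d$ groups and $d^5$ sets. So some placement gives every $S\in\mathcal R$ at least $b_0$ patches of every group. Fix this placement for all tasks.

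**Connectivity.** Work within one class. We use two facts about the gap.

- For independent pairs, the gap between the two tuples is the minimum of the individual gaps (Witsenhausen, 1975).
- Reweighting a joint law by a density in $[1-\eta,1+\eta]$ multiplies its gap by at least $(1-\eta)/(1+\eta)$. Indeed, both $\mathbb E\operatorname{Var}(\phi\mid\cdot)$ and $\operatorname{Var}\phi$ are infima of expected squared errors.

With Proposition 4.5(a), these give
$$
\operatorname{gap}(\mathbf u,X)\ge(1-e^{-\beta\delta})\frac{1-\eta}{1+\eta}\ge(1-\varepsilon/2)^2\ge1-\varepsilon. \tag{3}
$$

Let $\omega_S$ be the collection of local variables that affect a patch in $S$. Each local variable is absent from $\omega_S$ with probability at least $\gamma_1=\min_{t,t'}\Pr(t,t'\notin S)$. The view is a function of $(S,\mathbf u,\omega_S)$.

Given $\mathbf u$, the local variables are independent, so any $\phi(X)$ has an orthogonal Efron–Stein decomposition $\sum_J\phi_J$ indexed by sets $J$ of local variables. Its expected conditional variance given $\omega_S$ is the sum of $\|\phi_J\|_2^2$ over those $J$ not contained in $\omega_S$. Each nonempty $J$ is counted with probability at least $\gamma_1$. Hence, by (3),
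$$
\mathbb E\operatorname{Var}(\phi\mid V)\ge\mathbb E\operatorname{Var}(\phi\mid S,\mathbf u,\omega_S)\ge\gamma_1\,\mathbb E\operatorname{Var}(\phi\mid\mathbf u)\ge\gamma_1(1-\varepsilon)\operatorname{Var}\phi .
$$
The same argument applies to the null task.

**Consistency.** Every $S\in\mathcal R$ keeps at least $b_0$ patches of every group. Independent masking with $p\ge\varepsilon$ does so except with probability $d^{-7}$, by the same Chernoff bound.

Given such a mask, apply Proposition 4.5(b) to the first $b_0$ kept patches of each group. This gives the values $w_l$, shifted by $(H^\top g)_k$. The formula for $\hat u$ then returns $\hat u+H^\top g$. Since $Ha=0$, the shift does not change $\hat\chi_a$.

The view thus supplies one reading of each latent point. By Lemma 4.4(a), the total error is at most $d^{-2}+d^{-7}\le1/d$.

**Hardness.** Put $D=2^{m-1}$ and $N=\lfloor D^{1/8}\rfloor$. For large $d$ we have $L\le D^{1/8}$, so Lemma 4.4(b) bounds the total variation distance for the labeled latent samples by $D^{-1/8}\le1/N$. The encoding does not depend on $G$ and cannot increase this distance. The lower bound on $m$ gives the stated bound on $N$. ∎

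## Appendix B. The Construction for Additive Noise

### B.1 A Sublattice That Can Be Decoded

Determinants and duals of lattices are taken within their linear spans. The zero lattice has determinant $1$. We use the standard identity
$$
\det(\Lambda\cap M^\perp)=\det\Lambda\cdot\det M \tag{4}
$$
for a primitive sublattice $M$ of the dual lattice $\Lambda^*$.

We also use the reverse Minkowski theorem (Regev and Stephens-Davidowitz, 2024). If every sublattice of a rank-$n$ lattice $\Gamma$ has determinant at least $1$, then
$$
\sum_{x\in\Gamma}e^{-\pi t^2|x|^2}\le\frac32,\qquad t=10(\log n+2).
$$

**Lemma B.1.** *There is a lattice $\Lambda\subseteq\mathbb Z^m\cap\ker H$ such that:*

*(a) $\Lambda$ contains a set $\mathcal A$ of at least $2^{m/4-1}$ nonzero vectors, no two opposite, of length at most $12\sqrt m$;*

*(b) $\sum_{\lambda\in\Lambda^*\setminus\{0\}}\exp(-C|\lambda|^2\log^2m)\le1/2$.*

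*Proof.* The lattice $\Lambda_0=\mathbb Z^m\cap\ker H$ has rank at least $m/2$. The rows of $H$ have length $\sqrt6$, so (4) and Hadamard's inequality give $\det\Lambda_0\le6^{m/4}$.

Choose $\Lambda\subseteq\Lambda_0$ minimizing $6^{-\operatorname{rank}\Lambda}\det\Lambda$. The minimum exists because squared determinants are positive integers. With $n=\operatorname{rank}\Lambda$,
$$
6^{-n}\le6^{-n}\det\Lambda\le6^{-m/4}.
$$
Thus $n\ge m/4$ and $\det\Lambda\le6^n$.

By averaging, some translate of a cube of side $12$ in the span of $\Lambda$ contains at least $12^n/\det\Lambda\ge2^n$ lattice points. Subtracting one of them from the others and discarding opposites proves (a).

Let $M\subseteq\Lambda^*$ be primitive of rank $j$. The lattice $\Lambda\cap M^\perp$ has rank $n-j$, so minimality and (4) give $\det M\ge6^{-j}$. A nonprimitive sublattice has larger determinant than its primitive closure. The reverse Minkowski theorem therefore applies to $6\Lambda^*$ and proves (b). ∎

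### B.2 The Encoding

Let $b=\lceil C_1\log^3m\rceil$ for a sufficiently large absolute constant $C_1$. Let $I$ be the least integer with $4^Ib\ge m$. For $0\le\ell\le I$ and each row $j$ of $H$, draw $\xi_{\ell,j}$ independently and uniformly from the unit sphere of $\mathbb C^b$. A block $W$ consists of all the matrices and tensors
$$
M_{\ell,j}=\sqrt b\,\xi_{\ell,j}\xi_{\ell,j}^*,\qquad T_{\ell,k}=\sqrt b\,e^{i2^\ell u_k}\bigotimes_{j\sim k}\xi_{\ell,j}.
$$
Each tensor has three factors. Identifying $\mathbb C$ with $\mathbb R^2$, a block has $O(mb^3\log m)=O(m\log^{10}m)$ real coordinates.

**Lemma B.2.** *For uniform $u$ and smooth $\phi$,*
$$
\operatorname{Var}\phi(W)\le(22+6/\delta)\,\mathbb E|\nabla\phi(W)|^2 .
$$

*Proof.* Write $f(u,\xi)=\phi(W)$. For a tangent variation of $\xi$,
$$
|dM_{\ell,j}|^2\le4b|d\xi_{\ell,j}|^2,\qquad|dT_{\ell,k}|^2\le3b\sum_{j\sim k}|d\xi_{\ell,j}|^2 .
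$$
Each $j$ occurs in six tensors per level, so $|\nabla_\xi f|^2\le22b|\nabla\phi|^2$. A product of unit spheres in $\mathbb R^{2b}$ has Poincaré constant $1/(2b-1)\le1/b$. Hence
$$
\mathbb E\operatorname{Var}(f\mid u)\le22\,\mathbb E|\nabla\phi|^2 .
$$

For a variation of $u$, we have $|dW|^2=b\sum_{\ell\le I}4^\ell|du|^2\le6m|du|^2$. So $|\nabla_uf|^2\le6m|\nabla\phi|^2$.

For any real vector $g$, the substitution $u\mapsto u+H^\top g$, $\xi_{\ell,j}\mapsto e^{-i2^\ell g_j}\xi_{\ell,j}$ preserves both $W$ and the law of $\xi$. The Fourier support of $\mathbb E[f\mid u]$ therefore lies in $\ker H$. By Lemma 4.3, Parseval's identity and Jensen's inequality,
$$
\operatorname{Var}\mathbb E[f\mid u]\le\frac1{\delta m}\mathbb E|\nabla_uf|^2\le\frac6\delta\,\mathbb E|\nabla\phi|^2 .
$$
Add the two bounds. ∎

**Lemma B.3.** *There is an absolute $s>0$ such that, for large $m$, one can compute from $W+sZ$ numbers $\hat\chi_a$ of modulus one satisfying*
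$$
\mathbb E|\hat\chi_a-e^{ia\cdot u}|^2\le10^{-3}
$$
*for every $a$ in the set $\mathcal A$ of Lemma B.1.*

*Proof.* Assume $s\le0.03$.

*Step 1: recover the vectors up to phase.* Let $\hat\xi_{\ell,j}$ be a top unit eigenvector of the Hermitian part of the noisy matrix $M_{\ell,j}$. A real $b\times b$ standard Gaussian matrix has operator norm at most $3\sqrt b$, except with probability $e^{-b/2}$. So with probability $1-o(1)$, all the noise matrices have norm at most $6s\sqrt b$. Comparing Rayleigh quotients then gives
$$
|\hat\xi_{\ell,j}^*\xi_{\ell,j}|^2\ge1-12s\ge0.64 .
$$
Condition on $u$, on $\xi$, and on noisy matrices for which this holds. The noise on the tensors remains independent.

*Step 2: read the angles.* Put $g_{\ell,j}=\arg(\hat\xi_{\ell,j}^*\xi_{\ell,j})$. The inner product of $\bigotimes_{j\sim k}\hat\xi_{\ell,j}$ with the noisy tensor $T_{\ell,k}$ equals
$$
e^{i(2^\ell u+H^\top g_\ell)_k}\big(\sqrt b\,\rho_{\ell,k}+s\zeta_{\ell,k}\big).
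$$
Here $\rho_{\ell,k}\ge0.8^3>1/2$, and the $\zeta_{\ell,k}$ are independent standard Gaussians in $\mathbb R^2$. Taking arguments yields vectors $w_\ell\in\mathbb R^m$ with
$$
w_\ell\equiv2^\ell u+H^\top g_\ell+n_\ell\pmod{2\pi\mathbb Z^m}.
$$
The errors $n_{\ell,k}$ are independent and symmetric. Since $|\arg(1+z)|\le\pi|z|$, they satisfy $|n_{\ell,k}|\le2\pi s|\zeta_{\ell,k}|/\sqrt b$. They are therefore centered and subgaussian with variance proxy $Cs^2/b$.

*Step 3: combine the levels.* Let $P$ be the orthogonal projection onto the span of $\Lambda$, and fix a real lift of $u$. Since $PH^\top=0$ and $P\mathbb Z^m\subseteq\Lambda^*$,
$$
P(2w_\ell-w_{\ell+1})\equiv v_\ell:=P(2n_\ell-n_{\ell+1})\pmod{2\pi\Lambda^*}.
$$
The vector $v_\ell$ is the unique shortest element of this coset unless $v_\ell\cdot\lambda\ge\pi|\lambda|^2$ for some nonzero $\lambda\in\Lambda^*$. By the subgaussian tail bound, this has probability at most
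$$
\sum_{\lambda\in\Lambda^*\setminus\{0\}}e^{-cb|\lambda|^2}\le\frac1m .
$$
The last inequality follows from Lemma B.1(b) and the choice of $C_1$, because $\sum x_\lambda\le1/2$ implies $\sum x_\lambda^k\le2^{-k}$ for nonnegative $x_\lambda$ and $k\ge1$.

With probability $1-o(1)$, we therefore recover all $v_\ell$. We then compute
$$
\hat u=Pw_0-\sum_{\ell<I}2^{-\ell-1}v_\ell\equiv Pu+2^{-I}Pn_I\pmod{2\pi\Lambda^*}.
$$
Set $\hat\chi_a=e^{ia\cdot\hat u}$. For $a\in\mathcal A\subset\Lambda$, accounting for the failure events gives
$$
\mathbb E|\hat\chi_a-e^{ia\cdot u}|^2\le\frac{Cs^2|a|^2}{4^Ib}+o(1)\le144\,Cs^2+o(1).
$$
A small enough absolute $s$ proves the lemma. ∎

### B.3 Proof of Theorem 5.1

By Lemma B.3 and Jensen's inequality, (1) holds with $B=1$. Apply Lemma 4.4 with $\eta=1/2$ and $L=\lceil C\log d\rceil$, and encode each latent point as an independent block. Choose a multiple $m$ of $6$, of order $d/\log^{11}d$, so that the blocks fit in $\mathbb R^d$. Set the remaining coordinates to zero. The null task again uses $G=0$.

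**Connectivity.** In each class, the law of a block has density in $[1/2,3/2]$ relative to its law under uniform $u$. This increases the Poincaré constant by a factor of at most $3$. Poincaré inequalities tensorize, so Lemma B.2 gives the constant $\kappa=3(22+6/\delta)$ for the whole input. Divide the input by $\sqrt\kappa$ to obtain a Poincaré vector $X$.

For bounded $h$, let $F(x)=\mathbb Eh(x+rZ)$. Then $\nabla F(x)=r^{-1}\mathbb E[Zh(x+rZ)]$, and Bessel's inequality gives $|\nabla F(x)|^2\le r^{-2}\operatorname{Var}h(x+rZ)$. Thus
$$
\operatorname{Var}h(V)=\mathbb E\operatorname{Var}(h(V)\mid X)+\operatorname{Var}F(X)\le(1+r^{-2})\,\mathbb E\operatorname{Var}(h(V)\mid X).
$$
By density, this holds for all square-integrable $h$. It proves part 1, including for the null task.

**Consistency.** Put $r_0=s/\sqrt\kappa$. A view of strength $r_0$ supplies one reading per block, so Lemma 4.4(a) gives error at most $1/d$. For $r<r_0$, first add independent noise to reach strength $r_0$.

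**Hardness.** We have $D=|\mathcal A|\ge2^{m/4-1}$. As in Appendix A.5, Lemma 4.4(b) shows that the family is $N$-hidden for
$$
N=\lfloor D^{1/8}\rfloor\ge\exp(cd/\log^{11}d). \qquad ∎
$$
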